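# On optimal recovery and prediction of transformed Gaussian curves from their ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent curves $Y_t=f(t,X_t)$, where $X$ is a Gaussian process of regularity $H>0$ with unknown covariance, and $f$ is unknown, increasing in its second argument and arbitrary in time. Up to logarithms, the minimax rate for recovering the latent curves in the Hölder norm of order $\beta<H$ is shown to be $n^{-1/2}+n^{-(H-\beta)/\min(H,1)}$. For differentiable processes, the estimator is a convex program that exploits the crossings of the curves. As a consequence, for covariances of fractional type, the $L^2$-optimal reconstruction of a missing value can be learnt with mean squared error $O(n^{-1+\eta})$ for any $\eta>0$, without knowledge of $f$, of the covariance or of $H$. For Matérn processes with $H>1$, predictors that are linear in the usual normal scores cannot beat $n^{-1/(2H-1)}$, up to logarithms, even with oracle weights.

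## 1. Introduction

A functional sample consists of random curves $Y^1,\dots,Y^n$. Often a curve is recorded only on a finite union $\Delta$ of intervals, and its value at some $t\notin\Delta$ has to be reconstructed. The best reconstruction in $L^2$ is $\hat Y_t=\mathbb E[Y_t\mid\mathcal F_\Delta]$, where $\mathcal F_\Delta$ is generated by the recorded part. It depends on the law of the process, and must therefore be learnt from the other curves.

For linear reconstruction, Kraus [17] uses ridge regularization. Kneip and Liebl [16] point out that the optimal operator is in general not an integral operator, and derive rates for a principal component estimator. Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari [12] go beyond linearity with the model
$$Y_t=f(t,X_t),\tag{1.1}$$
where $X$ is Gaussian and $f$ need not have any regularity in $t$. They show that
$$\hat Y_t=\int f\big(t,\hat X_t+z\sqrt{\rho(t)}\big)\phi(z)\,dz,\tag{1.2}$$
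where $\hat X_t$ and $\rho(t)$ are the conditional mean and variance of $X_t$, and $\phi,\Phi$ denote the standard normal density and distribution function. To estimate (1.2), they replace the latent values by the normal scores
$$S^i_t=\Phi^{-1}\Big(\frac{r^i_t}{n+1}\Big),\qquad r^i_t=\#\{j:Y^j_t\le Y^i_t\}.$$
Their estimator is consistent when the sample size grows first and the time grid is refined afterwards. Their error bound contains unspecified grid-dependent constants and an unevaluated discretization error. It thus leaves open how accurately $\hat Y_t$ can be learnt from $n$ curves.

Normal scores are the standard device in Gaussian copula models. They are efficient for the bivariate correlation [15], and are also used for curve prediction in [6]. In continuous time they meet an obstacle. The predictor $\hat X_t$ involves $H-\frac12$ derivatives of $X$ at the endpoints of $\Delta$. The observed curves need not be differentiable, and rank statistics have rough fluctuations in time, as was shown for medians of Brownian motions in [19]. Chen, Dawson and Müller [3] estimate first derivatives of rank trajectories at the parametric rate, but they require differentiable observations and marginal distributions that are smooth in time.

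This paper makes three contributions. First, we determine the minimax rate for recovering the latent curves and their derivatives. For $H>1$, exactly $H-\frac12$ derivatives can be recovered at the parametric rate, which is what prediction requires. Second, we show that (1.2) can be learnt at a nearly parametric rate when both $f$ and the covariance are nonparametric. Third, we show that the normal scores lose a power of $n$ as soon as $H>1$. To our knowledge these results are new.

The main idea is that *among all families of curves with the observed ranks and nearly normal marginals, the latent family is nearly the smoothest, on every time window at once.* Its population ancestor is the extremal property of Gaussian coordinates behind optimal transformations [18, 2]. The proof uses the fact that a function which is smooth along crossing curves is smooth in the plane. This is the idea of Journé's lemma [14], of which we prove a sampled version through Chung–Yao interpolation [4].

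Section 2 treats the recovery of the latent curves and Section 3 the prediction problem. Appendix A collects preliminaries, and Appendix B contains the proofs.

## 2. Recovery of latent Gaussian processes from ranks

For $\beta=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, let $\|z\|_\beta$ be the usual $C^{k,\alpha}$ norm, and let $\|z\|_0$ be the supremum norm. A family of $n$ curves is viewed as a function with values in $\mathbb R^n$. Its norms are computed with $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$ and $|v|_n^2=\langle v,v\rangle_n$. We put $\ell=\log n$, write $u\lesssim v$ for $u\le C\ell^Cv$, and take $n$ large throughout.

**Assumption 2.1.** The curves $Y^i$ are independent copies of (1.1). The Gaussian process $X$ is centered with unit variance, and each $f(t,\cdot)$ is continuous and strictly increasing.

**Assumption 2.2.** The covariance $R$ of $X$ has norm at most $A$ in $C^{2H}([0,1]^2)$. If $H>1$, then also $\operatorname{Var}(X'_t)\ge1/A$ for all $t$.

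Unit variance is only a normalization, see [12]. The last condition makes the curves cross.

### 2.1. Construction of the estimator

Let $c_0=c_0(H)$ be a large constant, and put
$$a=\min(H,1),\quad H'=H-1/\ell,\quad K=\lceil2H\rceil,\quad L=\ell^{c_0},\quad N=\lceil n^{\max(H,1/H)}\rceil.$$
Only the ranks on the grid $\pi_N=\{0,1/N,\dots,1\}$ are used. Write $m^i_t=n\phi(S^i_t)$.

1. **Admissible families.** Let $\mathcal C$ be the set of $x=(x^1,\dots,x^n)$ such that, for all $i,j$ and $s,t\in\pi_N$, with $m=\min(m^i_s,m^i_t)$:
   - (C1) $\|x^i\|_{H'}\le L$;
   - (C2) $x^i_t\le x^j_t$ whenever $Y^i_t\le Y^j_t$;
   - (C3) $|x^i_t-S^i_t|\le L(m^i_t)^{-1/2}$ and $|(x^i_t-S^i_t)-(x^i_s-S^i_s)|\le L\{(|t-s|^a/m)^{1/2}+1/m\}$;
   - (C4) $|\langle x_t,S_t\rangle_n-1|\le L/n$.

   This set is convex, and compact in the supremum norm. Condition (C2) is the constraint of the rank likelihood [10].

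2. **Local roughness.** A *window* is an interval $[kh/2,kh/2+h]\subset[0,1]$, where $k$ is an integer and $h=2^{-j}\in[1/n,1/L]$. For a window $I$, let $\mathcal D(I)$ consist of $I$ and its successive halves of length at least $1/n$. Let $P_J$ be the $L^2(J)$ projection onto polynomials of degree at most $K$. Define
$$Q_I(z,w)=\sum_{J\in\mathcal D(I)}\frac1{|J|}\int_J(z-P_Jz)(w-P_Jw),\qquad Q_I(z)^2=Q_I(z,z).$$
For families of curves, $Q_I(z,w)$ is averaged over $i$.

3. **Selection.** If $H>1$, put $\varepsilon_h=h^{H-1/2}n^{-1/2}$ and minimize over $\mathcal C$ the convex function
$$\mathcal J(x)=\max_{I\text{ window}}\ \varepsilon_{|I|}^{-2}\Big(Q_I(x)^2-\min_{x'\in\mathcal C}Q_I(x')^2\Big).$$
If $H\le1$, put $\mathcal J=0$.

**Definition 2.1.** The estimator $\tilde X$ is the minimizer of $\mathcal J$ with the smallest $L^2$ norm. If $\mathcal C$ is empty, $\tilde X=0$.

The estimator does not depend on $f$, $R$ or $A$, and it is equivariant under permutations of the curves.

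### 2.2. On the rate of convergence

Let $\mathsf r_n(\beta)=n^{-1/2}+n^{-(H-\beta)/a}$, and write $X$ also for the family $(X^1,\dots,X^n)$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for every $0\le\beta<H$,*
$$\mathbb E\|\tilde X-X\|_\beta^2\lesssim \mathsf r_n(\beta)^2 .$$
*The constants depend only on $H$, $A$ and $\beta$.*

The Matérn process of index $H$ is the stationary process with spectral density proportional to $(1+\omega^2)^{-H-1/2}$. For $H\notin\mathbb N$ it satisfies Assumption 2.2.

**Theorem 2.2.** *Let $X$ be the Matérn process of index $H\notin\mathbb N$, and let $0\le\beta<H$. Every estimator $\bar X$ based on the whole paths $Y^1,\dots,Y^n$ satisfies*
$$\sup_f\mathbb E\|\bar X-X\|_\beta^2\gtrsim \mathsf r_n(\beta)^2,$$
*even if the supremum is restricted to infinitely differentiable $f$.*

**Example 2.1.** For $H=3/2$, the latent velocities $(X^i)'_t$ are recovered at rate $n^{-1/2}$, up to logarithms, although the observed curves may be nowhere continuous. If $R$ is infinitely differentiable, the same holds for derivatives of any fixed order.

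## 3. Partially observed functional data

Let $\Delta$ be a finite union of disjoint compact intervals of positive length, and let $t\notin\Delta$. All $n$ curves are observed on $\Delta$, and all but the last are observed at $t$. We wish to estimate $\hat Y^n_t$. The mean squared error of an estimator is exactly its prediction risk in excess of the optimal one.

**Assumption 3.1.** For $u,v$ in an open neighborhood of $\Delta\cup\{t\}$,
$$R(u,v)=\kappa_0(u,v)+\kappa_1(u,v)|u-v|^{2H},$$
where $H\notin\mathbb N$, the functions $\kappa_0,\kappa_1$ are infinitely differentiable, and $\kappa_1(u,u)\ne0$. Moreover, $Y_t$ has moments of all orders.

**Example 3.1.** The covariance condition holds for Matérn processes of non-integer index. After standardization and away from time $0$, it holds for fractional Brownian motion, its iterated integrals, and bifractional Brownian motion. The moment condition allows $f=\exp$.

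### 3.1. Estimation of the optimal reconstruction

Fix $\eta\in(0,1/4)$.

1. **Recovery.** On each component of $\Delta$, compute $\tilde X$ for each trial index in $\{\eta,2\eta,\dots\}\cap(0,1/\eta]$.

2. **Features.** Cut each component at the fractions $1/2,1/4,\dots$ of its length from either endpoint, until the end cells are shorter than $1/n$. For each cell $J$, each $0\le k\le n^\eta$ and each trial index, form the vector $\int_J\tilde X_uu^k\,du\in\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto the span of these vectors.

3. **Regression.** Let $W\in\mathbb R^n$ consist of the normal scores of $Y^1_t,\dots,Y^{n-1}_t$, followed by $0$. Put $\tilde m=(\Pi W)_n$ and $\tilde\sigma=|W-\Pi W|_n$.

4. **Integration.** Let $\tilde f$ be the empirical quantile function of $Y^1_t,\dots,Y_t^{n-1}$ composed with $\Phi$. Put
$$\tilde Y_t=\int\tilde f(\tilde m+\tilde\sigma z)\phi(z)\,dz.$$

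**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, with $\eta\le H\le1/\eta$,*
$$\mathbb E(\tilde Y_t-\hat Y^n_t)^2=O(n^{-1+5\eta}).$$

**Remark 3.1.** The estimator has no input besides the data and $\eta$, while the constant depends on the model. The exponent $1$ is optimal in the minimax sense. Indeed, the two transformations $x\pm n^{-1/2}\sqrt{\rho(t)}$, applied at time $t$ only, give laws at bounded Kullback–Leibler divergence.

**Remark 3.2.** The graded partition comes from $hp$ finite elements [9], and including the unlabelled curve in the design follows [7]. For a known covariance, Arora and Geoga [1] also compress prediction into a few linear summaries.

### 3.2. The limits of normal scores

In [12], $\hat X_t$ is estimated by a weighted sum of the curve's own normal scores. The next result allows any grid and any deterministic weights, including regularized weights built from the true covariance.

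**Theorem 3.2.** *Let $X$ be the Matérn process of non-integer index $H>1$, and suppose that $\rho'(t)\ne0$. Then*
$$\inf_\mu\ \mathbb E\Big(\int_\Delta S^n_u\,\mu(du)-\hat X^n_t\Big)^2\gtrsim n^{-1/(2H-1)},$$
*where the infimum is over all finite signed measures on $\Delta$.*

Every gap contains such $t$, since $\rho$ is positive there and vanishes on $\Delta$. For $H=5/2$ the bound is $n^{-1/4}$, whereas the proof of Theorem 3.1 gives $\mathbb E(\tilde m-\hat X^n_t)^2\lesssim n^{-1+2\eta}$.

**Remark 3.3.** The upper bounds require noiseless observations on a polynomially fine grid. We have not optimized the grid or the logarithmic factors, and we make no claim about performance in small samples.

## Appendix A. Preliminaries on Gaussian analysis

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$, uniformly in its parameters. Polynomially many such events may be intersected. In bounds that involve only the Gaussian sample, the powers of $\ell$ depend only on $H$, and $c_0$ is chosen large relative to them. Other powers may depend on $c_0$. Note that $h^{H'}\le Ch^H$ when $h$ is at least a fixed negative power of $n$.

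We use hypercontractivity [13, Chapter 5]: a polynomial $U$ of degree $d$ in a Gaussian process satisfies $\|U\|_{L^p}\le C_dp^{d/2}\|U\|_{L^1}$.

**Lemma A.1.** *W.o.p., $\max_i\|X^i\|_{H'}\le V:=\ell^2$ and $\||X|_n^2-1\|_{H'}\lesssim n^{-1/2}$.*

*Proof.* Write $H=k+\alpha$. Assumption 2.2 gives $\|X^{(k)}_t-X^{(k)}_s\|_{L^2}\le C|t-s|^\alpha$. By the Leibniz rule and independence, the same holds for $\sqrt n(|X|_n^2-1)$. So w.o.p., for all $j$, the dyadic increments of level $j$ of these $k$th derivatives are at most $C2^{-j\alpha}(\ell^2+j)^{1/2}$ and $C2^{-j\alpha}(\ell^2+j)$, respectively. Chaining concludes the proof. ∎

**Lemma A.2.** *Let $U_i$ be i.i.d. and vanish outside events of probability $\lesssim\nu$, where $n\nu\ge1$. If $|U_i|\lesssim u$ w.o.p. and $\mathbb EU_i^2\le n^Cu^2$, then w.o.p. $|n^{-1}\sum_iU_i-\mathbb EU_1|\lesssim u\sqrt{\nu/n}$.*

This is Bernstein's inequality after truncation.

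**Lemma A.3.** *Let $U\ge0$ be a polynomial of degree $d$ in $X$. Let $E$ be the event that $X_{t_0}$ lies in a given interval on which $\phi$ varies by a factor of at most $2$. Then $\mathbb E[U^p\mid E]^{1/p}\le C_dp^{d/2}\,\mathbb E[U\mid E]$.*

*Proof.* Apply hypercontractivity given $X_{t_0}=y$. The conditional mean of $U$ is a nonnegative polynomial in $y$, so its maximum over the interval is at most $C_d$ times its average. ∎

Let $e_J(z)$ be the uniform distance on $J$ from $z$ to the polynomials of degree at most $K$.

**Lemma A.4.** *Let $\beta<K$. If $\|z\|_0\le B$ and $e_J(z)\le B|J|^{\beta+1/\ell}$ for all intervals $J\subset[0,1]$, then $\|z\|_\beta\lesssim B$.*

This follows from Marchaud's inequalities [5, Chapters 2 and 6] and $\sum_j2^{-j/\ell}\le C\ell$. It extends to $\mathbb R^n$-valued functions by testing against unit vectors.

## Appendix B. Proofs

### B.1. Proofs related to Section 2

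Put $M^i_t=1+n\phi(X^i_t)$ and $M^i_{st}=\min(M^i_s,M^i_t)$.

**Lemma B.1.** *For each $i$ and each $s,t$ with $|t-s|\ge1/N$, w.o.p. we have $m^i_t\lesssim M^i_t\lesssim m^i_t$ and*
$$|S^i_t-X^i_t|\lesssim(M^i_t)^{-1/2},\qquad|(S-X)^i_t-(S-X)^i_s|\lesssim\Big(\frac{|t-s|^a}{M^i_{st}}\Big)^{1/2}+\frac1{M^i_{st}}.$$

*Proof.* Condition on $X^i$, with $\|X^i\|_{H'}\le V$, and drop the index $i$. Put $d_t=r_t/(n+1)-\Phi(X_t)$. Since $\min(\Phi,1-\Phi)\le2\phi$, Bernstein's inequality gives $n|d_t|\lesssim\sqrt{M_t}$.

If $M_t$ is at most a large power of $\ell$, then $c\le m_t\lesssim1$, and the claims hold because $|S|,|X|\lesssim1$. Otherwise Taylor's formula gives
$$|S_t-X_t-d_t/\phi(X_t)|\lesssim1/M_t.$$
This proves everything except the increment bound when $M_s,M_t$ are both large and $|t-s|^a\le\ell^{-4}$. In that case $|\phi(X_s)/\phi(X_t)-1|\lesssim|t-s|^a$. Another curve changes sides between $s$ and $t$ with probability $\lesssim\phi(X_t)|t-s|^a$. Hence $n|d_t-d_s|\lesssim(M_t|t-s|^a)^{1/2}+1$, and the bound follows. ∎

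The constraint (C4) is too tight for $X$ itself, so we use the slightly rescaled family $X^*_t=\frac12(3-|X_t|_n^2)X_t$. By Lemma A.1, w.o.p.
$$\max_i\|X^{*i}-X^i\|_{H'}\lesssim n^{-1/2}.\tag{B.1}$$
For $x\in\mathcal C$ we always write $Z=x-X^*$.

**Lemma B.2.** *W.o.p., $X^*\in\mathcal C$, and for all $x\in\mathcal C$, all $i$ and all $s,t\in[0,1]$,*
$$\sum_i\frac1{M^i_t}\lesssim1,\quad|Z^i_t|\lesssim(M^i_t)^{-1/2},\quad|Z^i_t-Z^i_s|\lesssim\Big(\frac{|t-s|^a}{M^i_{st}}\Big)^{1/2},\quad|\langle X_t,Z_t\rangle_n|\lesssim\frac1n.\tag{B.2}$$

*Proof.* The scaling factor is positive, so Lemmas A.1 and B.1 and (B.1) give (C1)–(C3). Since $\phi(\Phi^{-1}(u))\ge c\min(u,1-u)$, we have $\sum_i1/m^i_t\le C\ell$. Hence $|X^*_t-S_t|_n^2\lesssim1/n$. Moreover, $|S_t|_n^2=1+O(\ell/n)$ and $|X^*_t|_n^2=1+O((|X_t|_n^2-1)^2)$. Polarization gives (C4).

On the grid, the first two bounds in (B.2) are now immediate. For the third, combine (C1) and (C3), using $\min(u,1/m)\le\sqrt{u/m}$. For the fourth, write $\langle X,Z\rangle_n=\langle S,Z\rangle_n+\langle X-S,Z\rangle_n$. The bounds extend off the grid by the Hölder bounds on $X$ and $Z$, because $N^{-a}\le1/n$. ∎

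Until the proof of Theorem 2.1, assume that $H>1$. For a window $J$,
$$Q_J(z)\le C|J|^H\|z\|_{H'},\qquad e_J(z)\lesssim Q_J(z)+n^{-H}\|z\|_{H'}.\tag{B.3}$$
The first bound follows from $\sup_{J'}|z-P_{J'}z|\le C|J'|^H\|z\|_{H'}$. For the second, telescope $P_{J'}z$ along nested intervals of $\mathcal D(J)$. There are $O(\ell)$ differences, each at most $CQ_J(z)$.

We next divide the plane into boxes. Fix
$$q=\lceil H\rceil,\qquad D=K^q,\qquad k_0=2D+2,\qquad T=2k_0^2+5.$$
Call a window $J$ of length $h$ and midpoint $t_J$ *regular* if $nh\phi(0)\ge L$. In that case define $y_h\ge0$ by $nh\phi(y_h)=L$. With $\delta=h/(2T)$, the box with index $b\in\mathbb Z$ is $J\times[b\delta,(b+1)\delta)$. It is *active* if $|b\delta|\le y_h+2Vh$. There are $\lesssim1/h$ active boxes. Put
$$\nu_b=h\phi(b\delta),\qquad\mathcal N_b=\{i:|X^i_{t_J}-b\delta|\le2Vh\}.$$
For a polynomial $p(t,y)$ of degree at most $D$, let $\|p\|_b$ be its supremum norm on the box. For any function $g(t,y)$, write $g(X^i)$ for $t\mapsto g(t,X^i_t)$.

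The following lemma shows that $Z^i_t$ is locally a polynomial in $(t,X^i_t)$, the same one for all nearby curves.

**Lemma B.3.** *W.o.p., the following hold for all regular windows $J$.*

*(i) For every active $b$ and every polynomial $p$ of degree at most $D$,*
$$\nu_b\|p\|_b^2\le\frac Cn\sum_{i:|X^i_{t_J}-b\delta|\le h}\ \sup_J|p(X^i)|^2.$$

*(ii) For every $x\in\mathcal C$ there are polynomials $p_b$ of degree at most $D$ with $\|p_b\|_b\lesssim(h/(n\nu_b))^{1/2}$ and $\min_{c\in\mathbb R}\|p_b-c\|_b\lesssim h(n\nu_b)^{-1/2}$, such that*
$$\frac1n\sum_{b\text{ active}}\ \sum_{i\in\mathcal N_b}\sup_J|Z^i-p_b(X^i)|^2\lesssim Q_J(Z)^2+\varepsilon_h^2.$$

*Proof.* Fix $b$ with $|b\delta|\le y_h+5Vh$, so that $n\nu_b\ge L/2$. Use the coordinates $u=(t-t_J)/\delta\in[-T,T]$ and $\gamma_i(u)=X^i_t/\delta-b$. Put $\theta=\min(H-1,1)$. Each $\gamma_i$ is $V$-Lipschitz and lies within $CVh^\theta=o(1)$ of its tangent at $0$. It is also within $CVh^{H-1}$ of a polynomial of degree at most $K$, in the $C^{H'}$ norm.

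**Step 1 (reference curves).** For $1\le k\le k_0$, let $l_k(u)=2ku-k^2$. Let $\mathcal G_k$ be the set of curves lying uniformly within a small constant $c_*$ of $l_k$. The derivative $X'_{t_J}$ is independent of $X_{t_J}$ and has variance in $[1/A,A]$. Hence, w.o.p., $|\mathcal G_k|\ge cn\nu_b$ and $|\mathcal N_b|\lesssim n\nu_b$.

Call a crossing of $X^i$ and $X^j$ *visible* if it lies in a grid cell contained in $J$ at whose ends the two curves are in opposite orders. By (C2), $x^i-x^j$ also vanishes in that cell. So by (C1),
$$|Z^i-Z^j|\lesssim n^{-H}\quad\text{at every visible crossing}.\tag{B.4}$$
Choose any *reference* curve in each $\mathcal G_k$. We claim two geometric facts.

(G1) The references $k<k'$ have a visible crossing within $Cc_*$ of the point $((k+k')/2,kk')$. For $d\le D$, the crossings with $k'\le d+2$ are unisolvent for bivariate polynomials of degree at most $d$, with a bounded interpolation operator.

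Indeed, for the exact lines, the product of the equations of the $d$ other lines vanishes at all these nodes but one. Unisolvence persists when $c_*$ is small.

(G2) Every curve with $|\gamma_i(0)|\le k_0^2+2$ has visible crossings with references at $D+1$ times separated by at least $1/(8V)$.

Indeed, $|\gamma_i'(0)-2k|\ge1$ for all but at most one $k$. For these $k$, the difference between $\gamma_i$ and the reference has opposite signs on $[-T,1-T]$ and $[T-1,T]$, and both intervals contain grid points. This gives $2D+1$ visible crossings. If three of them were within $1/(8V)$ of a time $u$, three values $l_k(u)$ would be within $c_*+1/4$ of $\gamma_i(u)$. But any three such values have range at least $1$, because $k\mapsto l_k(u)$ has second divided difference $-1$. So it suffices to keep every other crossing.

Part (i) follows from (G1) by choosing in each $\mathcal G_k$ the curve that minimizes $\sup_J|p(X^i)|$.

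**Step 2 (one interpolation).** Consider the curves in (G2), and functions $z^i$ satisfying (B.4). Suppose that $z^i$ is within $e_i$ of a polynomial in $u$ of degree at most $d\le D$. Suppose that $e_i\le e$ and $|z^i|\le B$ on the references, where $e\ge n^{-H}$.

Let $p$ have degree at most $d$ and take, at each node $(k,k')$ of (G1), the value of $z$ on reference $k$. Its coefficients are $O(B)$. Replacing $\gamma_i$ by its tangent shows that $z^i-p(u,\gamma_i)$ is at distance $\lesssim e_i+h^\theta B$ from a polynomial of degree at most $d$. It is therefore controlled by its values at $d+1$ separated times.

Apply this first to the first $d+2$ references, using the nodes. Apply it next to the other references, using their crossings with the first $d+1$. Finally apply it to all curves, using (G2). We obtain
$$\sup|z^i-p(u,\gamma_i)|\lesssim e_i+e+h^\theta B.\tag{B.5}$$
The residuals still satisfy (B.4). By the Taylor approximation of $\gamma_i$, they are at distance $\lesssim e_i+h^{H-1}B$ from polynomials of degree at most $dK$.

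**Step 3 (iteration).** Now choose the references to minimize $e_J(Z^i)$ in each $\mathcal G_k$. Let $z^i=Z^i-c$, where $c$ is the value of $Z$ on the first reference at $t_J$. Since all references cross each other, (B.2) and (B.4) allow us to take $e\le B\lesssim h(n\nu_b)^{-1/2}$. Also $|c|\lesssim(h/(n\nu_b))^{1/2}$.

Apply Step 2 to the successive residuals with $d=K,K^2,\dots,K^q$. Let $p_b$ be $c$ plus the sum of the $q$ interpolants. It has the stated size. By (B.5), the bound on the references after $j$ steps satisfies $B_j\lesssim e+h^{H-1}B+h^\theta B_{j-1}$. As $q\theta\ge H-1$, every curve in (G2) satisfies
$$\sup_J|Z^i-p_b(X^i)|\lesssim e_J(Z^i)+E_b,\qquad E_b^2=\frac1{n\nu_b}\Big(h^{2H}+\sum_{j\in\mathcal N_b}e_J(Z^j)^2\Big).\tag{B.6}$$
Here we bounded the minima over $\mathcal G_k$ by averages, and used $n^{-H}\le E_b$.

**Step 4 (neighbors).** The references of box $b$ satisfy (B.6) for the boxes $b\pm1$ as well. By (G1), $\|p_b-p_{b\pm1}\|_b\lesssim E_b+E_{b\pm1}$. Moving a polynomial of bounded degree across $O(V)$ boxes changes its norm by a factor $\lesssim1$. Hence, for active $b$, (B.6) extends to all $i\in\mathcal N_b$, with $E_b$ replaced by $\sum_{|b'-b|\delta\le3Vh}E_{b'}$. Squaring, summing and using (B.3) gives (ii). ∎

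The key estimate is that $X^*$ is almost a critical point of $Q_I^2$ on $\mathcal C$.

**Proposition B.1.** *W.o.p., for every window $I$ of length $h$ and every $x\in\mathcal C$,*
$$|Q_I(X^*,Z)|\lesssim\varepsilon_h\Theta,\qquad\text{where }\Theta=Q_I(Z)+\varepsilon_h.$$

*Proof.* If $I$ is not regular, then $Q_I(X^*)\lesssim h^H\lesssim\varepsilon_h$, and the Cauchy–Schwarz inequality suffices. So let $I$ be regular. By (B.1) and (B.3), it is enough to bound $Q_I(X,Z)$. Concentration will be applied only to polynomially many functions that do not depend on $x$, so all bounds are uniform over $\mathcal C$.

**Step 1 (removing the linear part).** For one curve, $Q_I(X,z)=h^{-1}\int_IFz$, where
$$F=\sum_{J\in\mathcal D(I)}\frac h{|J|}\mathbf 1_J(X-P_JX).$$
Since $H>1$, we have $|F|\lesssim\sum_j2^j(2^{-j}h)^H\lesssim h^H$. The same computation applied to $R(\cdot,s)\in C^{2H}$ gives $|\operatorname{Cov}(F_t,X_s)|\le Ch^{2H}$ for all $s$. Put $\lambda(t)=\operatorname{Cov}(F_t,X_t)$ and $G=F-\lambda X$. Then
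$$G_t\text{ is independent of }X_t,\qquad|G|\lesssim h^H,\qquad|\operatorname{Cov}(G_t,X_s)|\le Ch^{2H}.\tag{B.7}$$
By the last bound in (B.2), the term $\lambda X$ contributes $\lesssim h^{2H}/n\le\varepsilon_h^2$. It remains to bound $\Lambda(Z)$, where
$$\Lambda(w)=\frac1{nh}\sum_i\int_IG^i_tw^i_t\,dt.$$

**Step 2 (finer scales).** Let $h_j=2^{-j}h$, $0\le j\le j_*$, be the regular lengths. Let $g_j(t,y)$ be the piecewise polynomial given by Lemma B.3(ii) on the intervals of $\mathcal D(I)$ of length $h_j$, extended by $0$ outside the active boxes. Put $\chi_j(y)=\mathbf 1\{|y|\le y_{h_j}\}$ and $\chi_{j_*+1}=0$. Along the curves,
$$Z=(1-\chi_0)Z+\chi_0g_0+\sum_{j=1}^{j_*}\chi_j(g_j-g_{j-1})+\sum_{j=0}^{j_*}(\chi_j-\chi_{j+1})(Z-g_j).\tag{B.8}$$
At each level, $\sum_J(Q_J(Z)^2+\varepsilon_{h_j}^2)\le\Theta^2$.

Consider the $j$th term of the last sum. By Lemma B.3(ii), its mean square over $(i,t)$ is $\lesssim2^{-j}\Theta^2$. It vanishes unless $M^i_t\lesssim1/h_j$. By (B.2), this happens for $\lesssim1/h_j$ indices $i$ at each time. By the Cauchy–Schwarz inequality, its contribution to $\Lambda$ is
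$$\lesssim h^H(nh_j)^{-1/2}2^{-j/2}\Theta=\varepsilon_h\Theta.\tag{B.9}$$

Now consider the $j$th term of the first sum. The boxes are nested, so $g_j-g_{j-1}$ is a polynomial on each box of level $j$ that meets the support of $\chi_j$. By both parts of Lemma B.3, summing over these boxes,
$$\sum_{J,b}\nu_b\|g_j-g_{j-1}\|_b^2\lesssim\Theta^2.$$
Let $\psi$ be a monomial in the local coordinates of such a box, multiplied by $\chi_j$ and by the indicator of the box. By (B.7), $\Lambda(\psi(X))$ is centered. A curve visits the box with probability $\lesssim\nu_b$, so Lemma A.2 gives $|\Lambda(\psi(X))|\lesssim2^{-j}h^H\sqrt{\nu_b/n}$. There are $\lesssim4^j/h$ boxes. The total contribution is therefore $\lesssim2^{-j}h^Hn^{-1/2}(4^j/h)^{1/2}\Theta=\varepsilon_h\Theta$.

Since $j_*=O(\ell)$, only the first two terms of (B.8) remain.

**Step 3 (coarsest scale, the mean).** Let $\mathbf 1_b$ indicate that $(t_I,X_{t_I})$ lies in box $b$ of $I$, and put $\zeta=\sum_{|b\delta|\le y_h}\mathbf 1_b$. Then
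$$(1-\chi_0)Z+\chi_0g_0=(\zeta-\chi_0)(Z-g_0)+(1-\zeta)Z+\zeta g_0.$$
The first term is supported where $|X^i_t|$ is within $Vh$ of $y_h$, and is bounded as in (B.9). The second involves $\lesssim1/h$ curves. For each of them, $|h^{-1}\int_IGZ|\lesssim h^{2H}$ by (B.3) and the bound on $\lambda$. So the second term contributes $\lesssim\varepsilon_h^2$.

For the third term, let $\mathbb P_n$ and $\mathbb P$ denote the empirical and true means over the curve $X$, with $g_0$ held fixed. Then $\Lambda(\zeta g_0)=\mathbb P_nU$, where $U=\zeta h^{-1}\int_IGg_0(X)$.

The variable $\zeta$ is the indicator of $X_{t_I}\in[y_-,y_+)$, where $y_\pm$ are within $\delta$ of $\pm y_h$. By (B.7) and Gaussian integration by parts,
$$\mathbb E[G_t\zeta\mid X_t]=\operatorname{Cov}(G_t,X_{t_I})\{p(y_-\mid X_t)-p(y_+\mid X_t)\},$$
where $p(\cdot\mid X_t)$ is the conditional density of $X_{t_I}$. If the conditional law is degenerate, the left side is $0$. Since $\sup|g_0|\lesssim1$, we get $|\mathbb PU|\lesssim h^{2H}\phi(y_h)\lesssim\varepsilon_h^2$.

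**Step 4 (coarsest scale, the fluctuation).** Write
$$U=\sum_{|b\delta|\le y_h}\mathbf 1_b\Big\{\frac1h\int_IG\,(g_0-p_b)(X)-\frac1h\int_I\lambda Xp_b(X)+Q_I(X,p_b(X))\Big\},$$
and apply $\mathbb P_n-\mathbb P$ to the three parts.

In the first part, only boxes $b'$ with $|b'-b|\delta\le Vh$ are visited, except by paths that violate Lemma A.1 and contribute $O(n^{-C})$. Lemma B.3 gives $\sum_{b,b'}\nu_b\|p_{b'}-p_b\|_b^2\lesssim\Theta^2$. Lemma A.2, applied to monomials, bounds this part by
$$\lesssim\sum_{b,b'}h^H\sqrt{\nu_b/n}\,\|p_{b'}-p_b\|_b\lesssim\varepsilon_h\Theta.$$
In the same way, the second part is $\lesssim\sum_bh^{2H}\sqrt{\nu_b/n}\,\|p_b\|_b\lesssim\varepsilon_h^2$.

For the third part, fix $b$. Take polynomials $\psi_k$ of degree at most $D$ that form an orthonormal basis for the quadratic form $\mathbb E[Q_I(p(X))^2\mid\mathbf 1_b=1]$, modulo its kernel. The kernel contributes nothing, almost surely. By Lemma A.3, $\mathbf 1_bQ_I(\psi_k(X))\lesssim1$ w.o.p.

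We have $\mathbb P\mathbf 1_b\asymp\nu_b$ and $n\nu_b\ge L/2$. For $c_0$ large, Lemma A.2 therefore shows that the matrix $\mathbb P_n[\mathbf 1_bQ_I(\psi_k(X),\psi_{k'}(X))]$ is at least half its expectation. The same lemma gives $|(\mathbb P_n-\mathbb P)[\mathbf 1_bQ_I(X,\psi_k(X))]|\lesssim h^H\sqrt{\nu_b/n}$. Expanding $p_b$ in this basis,
$$|(\mathbb P_n-\mathbb P)[\mathbf 1_bQ_I(X,p_b(X))]|\lesssim h^Hn^{-1/2}\big(\mathbb P_n[\mathbf 1_bQ_I(p_b(X))^2]\big)^{1/2}.\tag{B.10}$$

In local coordinates, $p_b(X^i)$ is a polynomial in $u$ of degree at most $DK$, plus a remainder with $C^{H'}$ norm $\lesssim h^{H-1}\min_c\|p_b-c\|_b$. On polynomials of bounded degree, $Q_I\le Ce_I$. Hence
$$Q_I(p_b(X^i))\lesssim e_I(Z^i)+\sup_I|Z^i-p_b(X^i)|+h^H(n\nu_b)^{-1/2}.$$
By Lemma B.3(ii) and (B.3), $\sum_b\mathbb P_n[\mathbf 1_bQ_I(p_b(X))^2]\lesssim\Theta^2$. Summing (B.10) over $\lesssim1/h$ boxes gives the bound $\varepsilon_h\Theta$. ∎

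*Proof of Theorem 2.1.* Suppose first that $H>1$. By Proposition B.1, w.o.p., for all $x\in\mathcal C$ and all windows,
$$Q_I(x)^2-Q_I(X^*)^2\ge\tfrac12Q_I(x-X^*)^2-\ell^C\varepsilon_{|I|}^2.\tag{B.11}$$
Hence $\mathcal J(\tilde X)\le\mathcal J(X^*)\le\ell^C$. Taking $x=\tilde X$ in (B.11) then gives $Q_I(Z)\lesssim\varepsilon_{|I|}$ for $Z=\tilde X-X^*$.

We claim that, for every $H>0$ and every interval $J$, the $\mathbb R^n$-valued function $Z$ satisfies
$$\|Z\|_0\lesssim n^{-1/2},\qquad e_J(Z)\lesssim\begin{cases}|J|^{H-a/2}n^{-1/2},&|J|\ge n^{-1/a},\\ |J|^{H'},&|J|<n^{-1/a}.\end{cases}$$
The first bound comes from (B.2), and the case of short intervals from (C1). For longer intervals and $H\le1$, use the increment bound in (B.2). For $H>1$ and $|J|\le1/(4L)$, enclose $J$ in a window of comparable length and use (B.3). For $|J|>1/(4L)$, use the bound on $\|Z\|_0$.

In all cases $e_J(Z)\lesssim\mathsf r_n(\beta)|J|^{\beta+1/\ell}$. Lemma A.4 and (B.1) give $\|\tilde X-X\|_\beta\lesssim\mathsf r_n(\beta)$ w.o.p. The exceptional event is negligible, because $\|\tilde X\|_\beta\le CL$ and $\|X\|_\beta$ has bounded moments. ∎

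*Proof of Theorem 2.2.* The transformations $x\pm n^{-1/2}R(t,0)$ give laws at Kullback–Leibler divergence $2$. For given data, the corresponding latent values at time $0$ differ by $2n^{-1/2}$. This proves the lower bound $c/n$.

For the other term, let $w=c_1/n$, $h^a=w\ell^{-3}$ and $I=[\frac12-h,\frac12+h]$. W.o.p., all paths oscillate by $o(w)$ on $I$. Let $\psi(t)=c_1h^H\psi_0((t-\frac12)/h)$, where $\psi_0$ is smooth, supported in $(-1,1)$, and $\psi_0(0)=1$. The Sobolev norm of $\psi$ of order $H+\frac12$, and hence its Cameron–Martin norm, is $O(c_1)$. For small $c_1$, the laws $P_\pm$ of $X^1\pm\psi$ are thus within $1/4$ in total variation.

Let $\chi$ be smooth, supported in $(0,1)$, and equal to $1$ on $[\frac18,\frac78]$. For independent random signs $\theta_b$, put
$$f(t,x)=x+\psi(t)\sum_{b\in\mathbb Z}\theta_b\chi(x/w-b).$$
Since $h^H=o(w)$, this map is increasing in $x$ and preserves each cell $[bw,(b+1)w]$.

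Let $A_b$ be the event that $Y^1/w-b$ stays in $[\frac14,\frac34]$ on $I$. These events are disjoint. On $A_b$ we have $X^1=Y^1-\theta_b\psi$, and the law of $Y^1$ coincides there with $P_{\theta_b}$. With probability at least $\frac12$, no other curve visits cell $b$ during $I$. The law of the other curves, restricted to that event, does not depend on $\theta_b$.

Let $\mathsf Dz$ be $h^{-\beta}$ times the $K$th forward difference of $z$ at $\frac12$ with step $h$. Comparing the two values of $\theta_b$ on each $A_b$ shows that the Bayes risk for estimating $\mathsf DX^1$ is at least
$$\tfrac12(\mathsf D\psi)^2\,(P_+\wedge P_-)\Big(\bigcup_bA_b\Big)\ge ch^{2(H-\beta)},$$
because $P_+(\bigcup_bA_b)\to\frac12$. The same holds for every curve, and $|\mathsf Dz|_n\le C\|z\|_\beta$. Since $h\gtrsim n^{-1/a}$, the claim follows. ∎

### B.2. Proofs related to Section 3

Under Assumption 3.1, Assumption 2.2 holds on each component of $\Delta$, for $H$ and for every smaller index. Indeed, if $H>1$ and $X'_u=0$, then $\partial_1R(u,\cdot)$ vanishes, which contradicts its singularity at $u$.

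Put $s=H+\frac12$. Let $\mathcal H$ be the space of distributions in the Sobolev space $H^{-s}(\mathbb R)$ that are supported in $\Delta$. The next lemma is a one-dimensional case of the Vishik–Eskin–Hörmander boundary theory, see Grubb [8]. We include a proof that uses only the standard pseudodifferential calculus [11, §18.1].

**Lemma B.4.** *We have $\rho(t)>0$ and $\hat X_t=X(\xi)$ for some $\xi\in\mathcal H$ of the form*
$$\xi=\xi_0+\sum_{e\in\partial\Delta}\xi_e(\cdot-e),\qquad\hat\xi_e(\omega)=(1\pm i\omega)^s\hat w_e(\omega).$$
*Here $\xi_0$ is smooth and supported in the interior of $\Delta$, and $\xi_e$ is supported near $0$. The function $w_e$ is a Schwartz function restricted to $\mathbb R_\pm$, with the plus sign at left endpoints.*

*Proof.* Let $P$ be the operator with kernel $R$, cut off smoothly and symmetrically outside a neighborhood of $\Delta$. Taylor expansion of $\kappa_1$ shows that its symbol has an expansion $\sum_{j\ge0}p_j(u)|\omega|^{-2s}\omega^{-j}$. Near $\Delta$, $p_0$ is nonzero because $H\notin\mathbb N$, and positive because $P\ge0$.

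The map $\xi\mapsto X(\xi)=\int\xi X$ extends continuously to $\mathcal H$, with $\mathbb EX(\xi)^2=\langle\xi,P\xi\rangle$. By Gårding's inequality and compactness of Sobolev embeddings, its range is closed. The range is therefore the closed span of $\{X_u:u\in\Delta\}$. Hence $\hat X_t=X(\xi)$, where $P\xi=R(t,\cdot)$ on $\Delta$. If $\rho(t)=0$, then $R(t,v)=\langle\xi,R(\cdot,v)\rangle$ would be smooth at $v=t$, which is false.

By ellipticity, $\xi$ is smooth in the interior of $\Delta$. Let $e=0$ be a left endpoint, and let $\xi_e$ be $\xi$ multiplied by a cutoff equal to $1$ near $0$. By pseudolocality, $P\xi_e$ agrees on $(0,\infty)$ with a function in $C^\infty_c(\mathbb R)$.

Put $w=(1+\partial)^{-s}\xi_e$, the convolution of $\xi_e$ with $u_+^{s-1}e^{-u}/\Gamma(s)$. It belongs to $L^2$, is supported in $[0,\infty)$, is smooth on $(0,\infty)$, and decays exponentially with all its derivatives. Let $P_1=(1-\partial)^sP(1+\partial)^s$. Since $(1-\partial)^s$ preserves support in $(-\infty,0]$, the restriction of $P_1w$ to $(0,\infty)$ is smooth up to $0$.

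The symbol of $P_1$ has an expansion in integer powers of $1/\omega$ which is the same at $+\infty$ and $-\infty$. Rewriting it in powers of $(1+i\omega)^{-1}$ shows that
$$P_1w(u)=p_0(u)w(u)+\int_0^\infty k(u,v)w(v)\,dv,$$
with $k$ smooth up to the diagonal from either side. Near $0$, this integral operator maps $L^2$ to $C^0$, and $C^j$ to $C^{j+1}$, up to the boundary. By induction, $w$ is smooth on $[0,\infty)$. Right endpoints are symmetric. ∎

*Proof of Theorem 3.1.* We divide the proof into three steps.

**Step 1 (approximation).** By Lemma B.4, $|\hat\xi_e^{(j)}(\omega)|\le C_j(1+|\omega|)^{s-1-j}$. Convolve each $\xi_e$ with a mollifier at scale $1/n$ that shifts it into $\Delta$ by between $1/n$ and $2/n$. Let $k_n$ be the resulting version of $\xi$. It vanishes within $1/n$ of $\partial\Delta$. The symbol bounds hold uniformly in $n$, and give
$$\|k_n-\xi\|_{H^{-s}}^2\le C\int\frac{\min(1,\omega^2/n^2)}{1+\omega^2}\,d\omega\le\frac Cn,\qquad|k_n^{(j)}(u)|\le C_j\operatorname{dist}(u,\partial\Delta)^{-s-j}.$$
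They also show that the Littlewood–Paley block of $k_n$ at frequency $2^j$ has $L^1$ norm at most $C2^{j(s-1)}\min(1,n2^{-j})$. Extending $z$ from $\Delta$ to the line, we deduce that
$$\Big|\int k_nz\Big|\le C\ell\|z\|_\beta,\qquad\beta=\max(H-\tfrac12,0).$$
This bound also holds for $\mathbb R^n$-valued $z$.

Apply Theorem 2.1 with the largest trial index not exceeding $H$. It gives $\mathbb E|\int k_n(\tilde X-X)|_n^2\lesssim n^{-1+2\eta}$. By Jackson's theorem, on each cell $k_n$ is within $C_jn^{s-\eta j}$ of a polynomial of degree at most $n^\eta$. For $j$ large this is $O(1/n)$. Thus the vector $\mathbf m=(\hat X^i_t)_{i\le n}$ satisfies
$$\mathbb E|\mathbf m-\Pi\mathbf m|_n^2\lesssim n^{-1+2\eta},\qquad\operatorname{rank}\Pi\lesssim n^\eta.$$

**Step 2 (regression).** Write $X_t=\mathbf m+\sigma\mathbf z$, where $\sigma=\sqrt{\rho(t)}$ and $\mathbf z$ is a standard normal vector independent of $(\mathbf m,\Pi)$. By exchangeability,
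$$\mathbb E((\Pi X_t)_n-\mathbf m_n)^2=\mathbb E|\Pi X_t-\mathbf m|_n^2\lesssim n^{-1+2\eta},\qquad\mathbb E\Pi_{nn}\lesssim n^{-1+\eta}.$$
Put $v=W-X_t$. By Lemma B.1 and $\sum_i1/m^i_t\le C\ell$, we have $\sum_iv_i^2\lesssim1$ w.o.p. Also $(\Pi v)_n^2\le\Pi_{nn}\sum_iv_i^2$. For the variance estimator,
$$|\tilde\sigma-\sigma|\le|v|_n+|\mathbf m-\Pi\mathbf m|_n+|\Pi\mathbf z|_n+\big||\mathbf z|_n-1\big|.$$
Altogether,
$$\mathbb E(\tilde m-\mathbf m_n)^2+\mathbb E(\tilde\sigma-\sigma)^2\lesssim n^{-1+2\eta}.\tag{B.12}$$

**Step 3 (integration).** Write $f=f(t,\cdot)$. Since $Y_t$ has all moments, clipping $f$ at $\pm n^\eta$ changes $\tilde Y_t$ and $\hat Y^n_t$ by $O(n^{-1})$ in $L^2$. So assume that $|f|\le n^\eta$.

The total variation distance between $N(\tilde m,\tilde\sigma^2)$ and $N(\mathbf m_n,\sigma^2)$ is at most $C(|\tilde m-\mathbf m_n|+|\tilde\sigma-\sigma|)/\sigma$. By (B.12), replacing $(\tilde m,\tilde\sigma)$ by $(\mathbf m_n,\sigma)$ in $\tilde Y_t$ costs $\lesssim n^{-1+4\eta}$ in mean square.

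Let $F_n$ be the empirical distribution function of $X^1_t,\dots,X^{n-1}_t$, and let $I_y$ be the interval with endpoints $y$ and $\Phi^{-1}(F_n(y))$. Then $|\tilde f(x)-f(x)|\le\int\mathbf 1\{x\in I_y\}\,df(y)$. By (1.2), the remaining error is at most $\int\pi_y\,df(y)$, where $\pi_y$ is the mass of $I_y$ under $N(\mathbf m_n,\sigma^2)$.

Since $\mathbf m_n$ is independent of $F_n$, we have $\mathbb E[\pi_y\mid F_n]=|F_n(y)-\Phi(y)|$. Hence
$$\mathbb E[\pi_y^2\mid F_n]\le|F_n(y)-\Phi(y)|\min(1,|I_y|/\sigma).$$
With $M=1+n\phi(y)$, the two factors are w.o.p. $\lesssim\sqrt M/n$ and $\lesssim M^{-1/2}$, as in Lemma B.1. So $\mathbb E\pi_y^2\lesssim1/n$, uniformly in $y$. By Minkowski's inequality, the remaining mean squared error is $\lesssim n^{-1+2\eta}$. ∎

*Proof of Theorem 3.2.* Extend the processes to $\mathbb R$, and write $S,X$ for $S^n,X^n$. Decompose $S=c_nX+U$, where $c_n=\mathbb E[S_0X_0]$ is bounded. The process $U$ is centered, stationary and uncorrelated with $X$.

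By Mehler's formula, the covariance of $U$ is $\sum_{k\ge1}a_kR^k$ with $a_k\ge0$. If $g$ is the spectral density of $X$, that of $U$ is $g_U=\sum_ka_kg^{*k}$. Convolution preserves symmetric unimodality, so $g_U$ is nonincreasing in $|\omega|$. Minimizing frequency by frequency, the risk of any $\mu$ is
$$\int|c_n\hat\mu-\hat\xi|^2g+\int|\hat\mu|^2g_U\ge\int|\hat\xi|^2\frac{g\,g_U}{c_n^2g+g_U}.\tag{B.13}$$

**Step 1 (the noise is rough).** Let $\gamma(\tau)=\mathbb E(U_\tau-U_0)^2$. We claim that
$$\gamma(\tau)\lesssim\tau/n\quad(\tau\ge1/n),\qquad\gamma(\tau)\ge c\tau/n\quad(\tau\le c).\tag{B.14}$$

For the upper bound, orthogonality allows us to replace $U$ by $S-X$. Put $M=1+n\phi(X_0)$, so that $\mathbb E[1/M]\lesssim1/n$. For $\tau>\ell^{-4}$, the pointwise bound of Lemma B.1 suffices. For smaller $\tau$, we show that the mean squared increment, given $X$, is $\lesssim\tau/M$. If $M\tau\ge1$, this is Lemma B.1. Otherwise the rank changes with conditional probability $\lesssim M\tau$. The squared increment is $\lesssim M^{-2}$ if it changes and $\lesssim\tau^2$ if it does not.

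For the lower bound, note that for $j<n$,
$$\mathbb E[S_u\mid X,X^j]=b_0(X_u)+b_1(X_u)\mathbf 1\{X^j_u\le X_u\},\qquad b_1\ge1/(n+1).$$
Suppose that $|X_0|,|X_\tau|\le1$. The indicators at $u=0$ and $u=\tau$ both vanish with probability at least $c$, and they differ with probability at least $c\tau$. For instance, if $X_\tau\ge X_0$, they differ when $X^j_0\in(X_0,X_0+\tau)$ and $X^j_\tau-X^j_0<-\tau$. Given $X$, each of the $n-1$ orthogonal projections $\mathbb E[S_\tau-S_0\mid X,X^j]$ therefore has variance at least $c\tau/n^2$. This proves (B.14).

**Step 2 (its spectrum).** Averaging the upper bound over $\tau\in[1/\omega,2/\omega]$ gives $\int_{|\omega'|>\omega}g_U\le\Gamma/(n\omega)$ for $0<\omega\le n$, where $1\le\Gamma\lesssim1$. Let $\Omega=n^{1/(2H-1)}$. Splitting $\gamma(\tau)=2\int(1-\cos\omega\tau)g_U$ at $\Omega$ and at $\Omega'\in[\Omega,n]$ gives
$$\frac{c\tau}n\le\frac{2\Gamma\Omega\tau^2}n+8\Omega'g_U(\Omega)+\frac{4\Gamma}{n\Omega'}.$$
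Take $\tau=c/(8\Gamma\Omega)$ and $\Omega'=16\Gamma/(c\tau)$, which is at most $n$ because $H>1$. We obtain $g_U(\Omega)\gtrsim1/(n\Omega^2)\asymp g(\Omega)$. By monotonicity, (B.13) is $\gtrsim\int_{\Omega/2}^\Omega|\hat\xi|^2g$.

**Step 3 (the predictor is singular).** Suppose that $w_e(0)=0$ at every endpoint in Lemma B.4. Then $\xi'\in\mathcal H$, and stationarity gives
$$-\rho'(t)=2\operatorname{Cov}(X(\xi),X'_t)=2\operatorname{Cov}(X(\xi'),X_t)=2\operatorname{Cov}(X(\xi'),X(\xi))=0.$$
This contradicts the hypothesis. Hence, as $\omega\to\infty$,
$$|\hat\xi(\omega)|=\omega^{s-1}\Big|\sum_{e\in\partial\Delta}c_e\exp(-i\omega e)+O(1/\omega)\Big|,$$
with some $c_e\ne0$. It follows that $\int_{\Omega/2}^\Omega|\hat\xi|^2g\ge c/\Omega$, which completes the proof. ∎
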